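# Comparing Markov Chains across Stopping Probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract**

To learn a continuous-time Markov chain from finite executions, one may cut each execution short with a stopping probability $p$. Whether two states are equivalent does not depend on $p$. We ask how much the distance between them does. For a deterministic edge labeled chain with $n$ states and $\ell$ distinct state labels, we show that lowering the stopping probability from $p$ to $q$ multiplies the bisimilarity distance by at most

$$\gamma^{\,n-\ell},\qquad\text{where }\gamma=\frac{p(1-q)}{q(1-p)}.$$

This factor is independent of the rates and optimal for all $p$ and $q$. The same law governs the discount factor in the bisimilarity distances of finite labeled Markov chains, probabilistic automata and, suitably normalized, Markov decision processes. For all these distances, value iteration reaches *relative* error $\varepsilon$ in $O((n+\log(1/\varepsilon))/p)$ rounds. For the squared Hellinger distance between traces of a deterministic edge labeled chain, the factor is at most $(\gamma+1)^{n-\ell}$. This gives bounds on learning from short traces when the number of states is bounded.

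## 1. Introduction

Sen, Viswanathan and Agha [16] learn an edge labeled continuous-time Markov chain by merging states that their sample fails to tell apart. They obtain finite traces by stopping the system with probability $p$ before each transition. They observe that $p$ is irrelevant in the limit, since exact equivalence is the same for every $p$. A finite sample, however, only shows that states are close. The learned model may then be used on much longer executions, which correspond to a smaller stopping probability $q$. How far apart can two states be at $q$, given their distance at $p$?

The standard quantitative version of state equivalence is the bisimilarity distance [7, 17, 2], and stopping with probability $p$ amounts to discounting it by $1-p$. This distance is the probability that a coupled *pair* of runs disagrees before it is stopped. A known theorem on phase-type distributions therefore gives a first answer. O'Cinneide conjectured [14], and Yao proved [19], that the density $f$ of the absorption time of a chain with $k$ transient states has $f(t)/t^{k-1}$ nonincreasing. Applied to the chain of pairs, this bounds the growth of the distance by $\gamma^{n(n-1)/2}$, with $\gamma$ as above.

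We show that the exact worst case is $\gamma^{n-\ell}$, with no constant in front. The exponent is Moore's bound on the length of an experiment that separates two states of an automaton [13]; see [15] for probabilistic automata. The proof needs only the symmetry of the distance, its triangle inequality and the form of its fixed point equation. It therefore also applies to systems with nondeterministic choice. Symmetry cannot be dropped: for one-sided distances the exponent can be quadratic in $n$.

The argument takes a minimum spanning forest of the distance at $p$ and builds a concave function from its $n-\ell$ edge lengths. Applying this function to the distance at $p$ gives an upper bound on the distance at $q$. Spanning forests of pairs are familiar from the equivalence test of Hopcroft and Karp [11]. The rescaling is related in spirit to the truncation of large scale gaps by Colbrook and Stepaniants [6], who bound products of $d\times d$ matrices by a polynomial of degree $d-1$ with a dimension-dependent constant.

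Other work on stability addresses different questions. Fatmi et al. [8] study the continuity of the bisimilarity distance in the transition probabilities. Mao et al. [12] prove asymptotic guarantees for model checking learned automata. Wieczyński [18] recovers deterministic stationary models from approximate block distributions, assuming lower bounds on probabilities and on the separation of states. We need no such lower bounds. To our knowledge, no comparison of discount factors with an exponent linear in the number of states was known for bisimilarity distances.

Section 2 defines the distances. Section 3 proves the comparison theorem and the bound for value iteration. Section 4 applies the theorem to learning, Section 5 gives the extremal examples, and Section 6 concludes.

## 2. Preliminaries

We use the model of [16]. Let $AP$ be a finite set of atomic propositions.

**Definition 1** *An edge labeled continuous-time Markov chain ($CTMC_L$) is a tuple $\mathcal M=(S,\Sigma,s_0,\delta,\rho,L)$. Here $S$ is a finite set of states, $\Sigma$ is a finite alphabet, $s_0$ is the initial state, and $L\colon S\to2^{AP}$ labels the states. The partial function $\delta\colon S\times\Sigma\to S$ gives successors. The rate $\rho(s,a)\ge0$ is positive exactly where $\delta$ is defined.*

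We assume that every exit rate $\mathbf E(s)=\sum_a\rho(s,a)$ is positive. An absorbing state can be given a self-loop with a fresh letter. The letter $a$ and the waiting time $t$ of the next transition from $s$ have joint density

$$\kappa_s(a,t)=\rho(s,a)e^{-\mathbf E(s)t}.$$

A trace records the state labels, letters and waiting times of a run. In a *$p$-stopped trace*, the run ends with probability $p$ before each transition. Throughout, $0<q<p<1$ and

$$x=\frac p{1-p},\qquad y=\frac q{1-q},\qquad\gamma=\frac xy>1.$$

We write $n=|S|$, let $\ell$ be the number of values taken by $L$, and put $r=n-\ell$. Two chains are compared through their initial states in their disjoint union.

**Distances between States** For each letter $a$ enabled in both $s$ and $s'$, let

$$O_a=\int_0^\infty\min\{\kappa_s(a,t),\kappa_{s'}(a,t)\}\,dt.$$

**Definition 2** *The bisimilarity distance $D_p$ is the unique solution of the following equations. If $L(s)\ne L(s')$ then $D_p(s,s')=1$. Otherwise*

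$$D_p(s,s')=(1-p)\Big[1-\sum_aO_a+\sum_aO_a\,D_p(\delta(s,a),\delta(s',a))\Big].\tag{1}$$

This is the usual Kantorovich construction, adapted to edge labels. The bracket is the Kantorovich distance between the two laws of the next observation and state. Its ground cost is $1$ if the observations $(a,t)$ differ, and is the distance between the next states otherwise. The right-hand side thus maps pseudometrics bounded by $1$ to pseudometrics bounded by $1$. Iterating from zero shows that $D_p$ is a pseudometric. It vanishes exactly on the pairs that are equivalent in the sense of [16, Definition 4].

For statistical purposes we also use the squared Hellinger distance

$$H_p(s,s')=1-\int\sqrt{dP_s\,dP_{s'}},$$

where $P_s$ is the law of the $p$-stopped trace from $s$. Its square root is a pseudometric, and $H_p(s,s')=1$ if the labels differ. For equal labels, conditioning on the first step shows that $H_p$ satisfies (1) with $O_a$ replaced by

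$$\int_0^\infty\sqrt{\kappa_s(a,t)\kappa_{s'}(a,t)}\,dt=\frac{2\sqrt{\rho(s,a)\rho(s',a)}}{\mathbf E(s)+\mathbf E(s')}.$$

These weights sum to at most $1$ by the Cauchy–Schwarz inequality.

We use two standard facts. The squared total variation distance is at most twice the squared Hellinger distance. The squared Hellinger distance is subadditive over independent samples.

## 3. Comparing Distances

We first put the fixed point equations into a common form. We then construct the concave function and derive the two main theorems from it.

### 3.1. Distance Equations

Let $S$ be a set of $n$ states with a labeling that takes $\ell$ values. Call a pair $z\in S\times S$ *internal* if its states have the same label. A *move* is a pair $(c,\pi)$, where $c\ge0$ is a cost and $\pi$ is a subprobability distribution on $S\times S$. We write $\pi f=\sum_z\pi(z)f(z)$.

**Definition 3** *A distance equation assigns to every internal pair $z$ a nonempty family $(C_{z,u})_u$ of nonempty sets of moves, with uniformly bounded costs. For $f\colon S\times S\to[0,\infty)$, put*

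$$Bf(z)=\sup_u\ \inf_{(c,\pi)\in C_{z,u}}(c+\pi f),\qquad T_pf(z)=\begin{cases}(1-p)Bf(z)&\text{if $z$ is internal,}\\1&\text{otherwise.}\end{cases}$$

*Let $g_p$ be the fixed point of $T_p$. We are in the* metric case *if $g_p$ is a pseudometric, and in the* squared case *if $\sqrt{g_p}$ is a pseudometric.*

The operator $T_p$ is monotone and contracts the supremum norm. Hence $g_p$ exists and is unique, and $T_pG\le G$ implies $g_p\le G$. At internal pairs,

$$Bg_p=(1+x)g_p.\tag{2}$$

The distances $D_p$ and $H_p$ have one move per pair. They fall under the metric and the squared case, respectively. The following known pseudometrics, with discount $\lambda=1-p$, fall under the metric case.

- **Labeled Markov chains** [7, 17, 5]. The moves at $(s,s')$ are $(0,\pi)$, where $\pi$ couples the transition distributions of $s$ and $s'$.

- **Probabilistic automata** [3]. Each state has a finite nonempty set of transition distributions. The index $u$ selects a distribution of either state. The moves are $(0,\pi)$, where $\pi$ couples it with some distribution of the other state.

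- **Markov decision processes** [9]. With rewards $R$, the distance is
$$d_\lambda(s,s')=\max_a\Big(|R(s,a)-R(s',a)|+\lambda\min_\pi\pi d_\lambda\Big),$$
where $\pi$ couples the two transition distributions under action $a$. Here $g_p=\lambda d_\lambda$ solves a distance equation with $\ell=1$ and costs $|R(s,a)-R(s',a)|$.

### 3.2. A Concave Rescaling

Fix $p$ and write $g=g_p$. Although $g$ may take quadratically many values, $r$ numbers suffice to control them.

**Lemma 1** *There are numbers $0\le e_1\le\dots\le e_r$ with the following property. Let $z$ be internal, let $v=g(z)$, and let $i$ be the number of indices $j$ with $e_j\le v$. Then*

$$v\le\sum_{j\le i}e_j\quad\text{in the metric case},\qquad\sqrt v\le\sum_{j\le i}\sqrt{e_j}\quad\text{in the squared case}.$$

**Proof:** On each class of equally labeled states, take a minimum spanning tree of the complete graph with weights $g$. These trees have $n-\ell=r$ edges in total. Let $e_1,\dots,e_r$ be their weights in increasing order.

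Consider the tree path between the two states of $z$. No edge on it has weight greater than $v$, since exchanging that edge for $z$ would give a lighter tree. The path therefore uses only edges among the first $i$, each at most once. Apply the triangle inequality along the path. ∎

Put $\beta=\gamma$ in the metric case and $\beta=\gamma+1$ in the squared case. For $v\ge0$ define

$$\psi(v)=v+(\beta-1)\sum_{j=1}^r\beta^{\,r-j}\min\{v,e_j\}.\tag{3}$$

**Lemma 2** *The function $\psi$ is concave and piecewise linear, all its slopes are at least $1$, and $v\le\psi(v)\le\beta^rv$. If $v=g(z)$ for an internal pair $z$, then*

$$\psi((1+x)v)\le(1+y)\psi(v).\tag{4}$$

**Proof:** The first assertions follow from (3) and the identity $1+(\beta-1)\sum_{j=1}^r\beta^{r-j}=\beta^r$.

Let $i$ be as in Lemma 1. The right derivative of $\psi$ at $v$ is

$$\psi'_+(v)=1+(\beta-1)\sum_{j>i}\beta^{r-j}=\beta^{r-i}.$$

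Consequently

$$\psi(v)=\psi'_+(v)\,\big[v+(\beta-1)A\big],\qquad\text{where }A=\sum_{j\le i}\beta^{\,i-j}e_j.$$

We claim that the bracket is at least $\gamma v$. In the metric case, Lemma 1 gives $A\ge v$, so the bracket is at least $\beta v=\gamma v$. In the squared case, Lemma 1 and the Cauchy–Schwarz inequality give

$$v\le\Big(\sum_{j\le i}\sqrt{e_j}\Big)^2\le A\sum_{j\le i}\beta^{-(i-j)}\le\frac{\beta}{\beta-1}A.$$

The bracket is then at least

$$\Big(1+\frac{(\beta-1)^2}{\beta}\Big)v=\Big(\gamma+\frac1{\gamma+1}\Big)v\ge\gamma v.$$

In both cases $v\psi'_+(v)\le\psi(v)/\gamma$. By concavity,

$$\psi((1+x)v)\le\psi(v)+xv\psi'_+(v)\le(1+x/\gamma)\psi(v)=(1+y)\psi(v).\qquad∎$$

### 3.3. The Comparison Theorem

**Theorem 3** *In the metric case and in the squared case,*

$$g_p\le g_q\le\psi\circ g_p\le\beta^{\,n-\ell}g_p.$$

**Proof:** Since $T_pg_q\le T_qg_q=g_q$, we have $g_p\le g_q$. The last inequality is part of Lemma 2. For the middle one, it suffices to show that $G=\psi\circ g$ satisfies $T_qG\le G$.

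At a pair that is not internal, $T_qG=1\le\psi(1)=G$.

Now let $z$ be internal, and put $v=g(z)$. For every move $(c,\pi)$,

$$c+\pi G\le c+\psi(\pi g)\le\psi(c+\pi g).$$

The first step is Jensen's inequality, with any missing mass of $\pi$ placed at $0$, where $\psi$ vanishes. The second holds because the slopes of $\psi$ are at least $1$.

As $\psi$ is continuous and increasing, it commutes with the infimum and supremum that define $B$. By (2) and (4),

$$BG(z)\le\psi(Bg(z))=\psi((1+x)v)\le(1+y)G(z).$$

Multiplying by $1-q=1/(1+y)$ gives $T_qG(z)\le G(z)$. ∎

The intermediate bound $\psi\circ g_p$ can be computed from the distances at $p$ alone. No further information about the system is needed.

**Corollary 4** *For every $CTMC_L$ with $n$ states and $\ell$ distinct state labels,*

$$D_q\le\gamma^{\,n-\ell}D_p\qquad\text{and}\qquad H_q\le(\gamma+1)^{n-\ell}H_p.$$

*The first inequality also holds for the bisimilarity distances of labeled Markov chains and probabilistic automata. For Markov decision processes with $n\ge2$ states,*

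$$q\,d_{1-q}\le\gamma^{\,n-2}\,p\,d_{1-p}.$$

**Proof:** Apply Theorem 3 to the equations of Section 3.1. For the last assertion, use $p\,d_{1-p}=xg_p$ and $q\,d_{1-q}=yg_q$. ∎

Equivalently, $(p/(1-p))^{n-\ell}D_p(s,s')$ is a nondecreasing function of $p$.

### 3.4. Complexity

Value iteration computes $f_0=0$ and $f_{k+1}=T_pf_k$. The usual contraction argument bounds its absolute error by $(1-p)^k\max g_p$. That estimate says little about nearly equivalent states, whose distance can be arbitrarily small. The function $\psi$ gives a bound on the relative error.

**Theorem 5** *In the metric case, for every $\gamma>1$ and $k\ge0$,*

$$0\le g_p-f_k\le\gamma^{\,r}\Big(1-p+\frac p\gamma\Big)^kg_p.$$

*In particular, for $0<\varepsilon<1$, we have $f_k\ge(1-\varepsilon)g_p$ at every pair once*

$$k\ge\frac2p\Big(r\ln2+\ln\frac1\varepsilon\Big).$$

**Proof:** Monotonicity gives $0\le f_k\le g$. Take $y=x/\gamma$, define $\psi$ by (3), and put

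$$\sigma=\frac{1+y}{1+x}=1-p+\frac p\gamma,\qquad\chi_k(v)=\max\{0,\;v-\sigma^k\psi(v)\}.$$

The function $\chi_k$ is convex, nonnegative and zero at $0$, so it is nondecreasing. Its slopes are at most $1$.

We prove $f_k\ge\chi_k\circ g$ by induction. For $k=0$ this holds because $\psi(v)\ge v$. At a pair that is not internal, $f_{k+1}=1=g$, so the inductive step is immediate.

Let $z$ be internal and $v=g(z)$. For every move, the induction hypothesis, Jensen's inequality and the slope bound give

$$c+\pi f_k\ge c+\chi_k(\pi g)\ge\chi_k(c+\pi g).$$

Taking the infimum and supremum, and using (2) and (4), we get

$$f_{k+1}(z)\ge\frac{\chi_k((1+x)v)}{1+x}\ge v-\frac{\sigma^k\psi((1+x)v)}{1+x}\ge v-\sigma^{k+1}\psi(v).$$

Since $f_{k+1}\ge0$, this completes the induction.

It follows that $g-f_k\le\sigma^k\,\psi\circ g\le\sigma^k\gamma^rg$. The last assertion is the case $\gamma=2$. ∎

## 4. Learning from Short Traces

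We now return to learning. Suppose that the system is a $CTMC_L$ with at most $m$ states, and that its graph and rates are unknown. Sen et al. [16, Section 5] ask how to quantify the confidence in verification results obtained from a learned model. Corollary 4 reduces this to estimating the law of the traces that were actually sampled.

For that step we use a theorem on $\rho$-estimators due to Baraud and Birgé [4]. Let $\mathcal F$ be a countable class of densities whose subgraphs have VC dimension at most $V$, where $V\ge1$. There is an estimator with values in $\mathcal F$ such that, given $N$ independent samples from any law $P$, with probability at least $1-\alpha$,

$$H(P,\hat P)\le C_0\Big(\inf_{Q\in\mathcal F}H(P,Q)+\frac{V\log(2N)+\log(1/\alpha)}N\Big).\tag{5}$$

Here $H$ is the squared Hellinger distance and $C_0$ is an absolute constant.

**Theorem 6** *Let $W=m(|\Sigma|\log(2m)+|AP|)$. There is an estimator that takes $N$ independent $p$-stopped traces of any $CTMC_L$ $\mathcal M$ with at most $m$ states and returns a $CTMC_L$ $\hat{\mathcal M}$ with at most $m$ states such that, with probability at least $1-\alpha$,*

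$$H_p(\mathcal M,\hat{\mathcal M})\le\eta:=C\,\frac{W\log(2N)+\log(1/\alpha)}N.$$

*Here $C$ is an absolute constant. On the same event, for every $q<p$,*

$$H_q(\mathcal M,\hat{\mathcal M})\le(\gamma+1)^{2m-1}\eta.$$

**Proof:** Adding unreachable states, take $S=\{1,\dots,m\}$ and $s_0=1$. There are at most $K=(m+1)^{m|\Sigma|}2^{m|AP|}$ choices of the skeleton $(\delta,L)$.

As reference measure on traces with $k$ transitions, use $p(1-p)^k$ times counting measure on labels and letters, times Lebesgue measure on waiting times. A trace that is inconsistent with the skeleton has density zero. A consistent trace has density

$$\exp\Big(\sum_{s,a}\big[N_{s,a}\log\rho(s,a)-t_s\,\rho(s,a)\big]\Big).$$

The sum is over the edges of the skeleton, $N_{s,a}$ counts the uses of an edge, and $t_s$ is the total time spent in $s$.

For a fixed skeleton, the exponent is linear in at most $2m|\Sigma|$ parameters. Membership of a point in the subgraph is thus either independent of the rates or given by an affine inequality in these parameters. Put $d=2m|\Sigma|+1$. On $w\ge d$ points, one skeleton produces at most $(ew/d)^d$ membership patterns. Shattering these points requires $2^w\le K(ew/d)^d$, so the VC dimension is $O(d+\log K)=O(W)$.

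Apply (5) to the chains with rational rates. The infimum is zero by Scheffé's lemma, and the first assertion follows. The disjoint union of $\mathcal M$ and $\hat{\mathcal M}$ has $n-\ell\le2m-1$, so Corollary 4 gives the second. ∎

**Corollary 7** *Put $r=2m-1$. On the event of Theorem 6, every property $\varphi$ determined by the first $k\ge1$ transitions satisfies*

$$\big|Prob_{\mathcal M}(\varphi)-Prob_{\hat{\mathcal M}}(\varphi)\big|^2\le2e^r\Big(1+\frac{kx}r\Big)^r\eta.$$

**Proof:** Let $H^{(j)}$ be the squared Hellinger distance between the laws of the first $j$ transitions, including the initial label. It is nondecreasing in $j$. Hence for every stopping probability $q$,

$$H_q=\sum_{j\ge0}q(1-q)^jH^{(j)}\ge(1+y)^{-k}H^{(k)}.$$

If $r/k<x$, choose $y=r/k$ and apply Theorem 6. This gives $H^{(k)}\le e^r(1+kx/r)^r\eta$. Otherwise use $q=p$, which gives $H^{(k)}\le(1+x)^k\eta\le e^r\eta$. Finally, the squared total variation distance is at most $2H^{(k)}$. ∎

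These are statistical guarantees. They concern the estimator of Theorem 6 rather than the state merging algorithm of [16], and we make no claim about its running time.

## 5. Extremal Examples

A *counter* is a $CTMC_L$ over $\{b,0,1\}$ of the following form. All states have the same label. Each has a self-loop $b$ of rate $1-\theta$, where $0<\theta<1$, and one other edge, of rate $\theta$, labeled $0$ or $1$. Following the latter edges from a state spells an infinite binary word.

Suppose that the words of $s$ and $s'$ first differ at position $j$. Both $D_p$ and $H_p$ satisfy

$$(1+x)g(s,s')=(1-\theta)g(s,s')+\theta g',$$

where $g'=1$ if $j=1$, and $g'$ is the value at the pair of successors otherwise. By induction,

$$D_p(s,s')=H_p(s,s')=\Big(\frac\theta{\theta+x}\Big)^j.\tag{6}$$

**A Line** For $r\ge1$, take states $s_1,\dots,s_{r+1}$. Put an edge labeled $0$ from $s_i$ to $s_{i+1}$ for $i\le r$, and a loop labeled $1$ at $s_{r+1}$. The words of $s_1$ and $s_2$ first differ at position $r$. By (6),

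$$\frac{D_q(s_1,s_2)}{D_p(s_1,s_2)}=\Big(\frac{\theta+x}{\theta+y}\Big)^r\longrightarrow\gamma^r\qquad(\theta\to0).$$

Adding $\ell-1$ isolated states with new labels shows that $\gamma^{n-\ell}$ is optimal for all $p$, $q$ and $n>\ell$. The same ratio holds for $H$, so the optimal Hellinger factor lies between $\gamma^{n-\ell}$ and $(\gamma+1)^{n-\ell}$.

This example also shows that Theorem 5 gives the right number of rounds. We have

$$f_k(s_1,s_2)=\sum_{t=r}^k\binom{t-1}{r-1}\theta^r(1-\theta)^{t-r}(1-p)^t.$$

As $\theta\to0$, the relative error therefore tends to $Prob[\mathrm{Bin}(k,p)<r]$. This probability is at least $(1-p)^k$, and by Markov's inequality it is at least $1-kp/r$. For $p\le1/2$ and $\varepsilon<1/2$, at least $\max\{r,\ln(1/\varepsilon)\}/(2p)$ rounds are thus needed in the worst case.

**A Line without Edge Labels** Consider a discrete-time chain on $s_1,\dots,s_{r+2}$. The last state is absorbing and has its own label, while the others share a label. Each $s_i$ with $i\le r+1$ advances to $s_{i+1}$ with probability $\theta$ and otherwise stays.

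Coupling the advances shows that the distance between $s_1$ and $s_2$ at $p$ is at most $(\theta/(\theta+x))^r$. Their distance at $q$ is the disagreement probability of a coupling. It is therefore at least the difference between their probabilities of reaching $s_{r+2}$ before stopping. That difference is $w^r-w^{r+1}$, where $w=\theta/(\theta+y)$. Letting $\theta\to0$ shows that $\gamma^{n-\ell}$ is also optimal for labeled Markov chains with $n>\ell\ge2$, and hence for probabilistic automata.

**A Cycle and a Lasso** Let $m\ge2$. Take two counters on $\{1,\dots,m\}$ with initial state $1$ and edges labeled $0$ from $i$ to $i+1$. The edge leaving $m$ is labeled $1$. It returns to state $1$ in $\mathcal M$ and to state $2$ in $\mathcal M'$. Their words begin with

$$0^{m-1}1\,0^{m-1}1\qquad\text{and}\qquad0^{m-1}1\,0^{m-2}1,$$

and first differ at position $r=2m-1$. This is an instance of the extremal words of Fine and Wilf [10].

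**Proposition 8** *Let $m\ge2$, $|\Sigma|\ge3$, $r=2m-1$ and $0<5\varepsilon<(1-q)^r$. Suppose that, for every $CTMC_L$ with at most $m$ states, a learner achieves $H_q$-error at most $\varepsilon$ with probability at least $3/4$ from $N$ independent $p$-stopped traces. Then*

$$N\ge\frac{\gamma^{2m-1}}{40\,\varepsilon}\Big(1-(5\varepsilon)^{1/r}\Big)^r.$$

**Proof:** Put $w=(5\varepsilon)^{1/r}$, and choose $\theta$ with $\theta/(\theta+y)=w$. The assumption on $\varepsilon$ ensures $\theta<1$. By (6), $H_q(\mathcal M,\mathcal M')=5\varepsilon$. Since $\sqrt{H_q}$ satisfies the triangle inequality, no output is within $\varepsilon$ of both chains.

The learner therefore distinguishes the chains with error probability at most $1/4$. The two laws of the sample must have total variation distance at least $1/2$, so $2NH_p(\mathcal M,\mathcal M')\ge1/4$. Finally, (6) gives

$$H_p(\mathcal M,\mathcal M')=\frac{5\varepsilon}{(w+\gamma(1-w))^r}\le\frac{5\varepsilon}{\gamma^r(1-w)^r}.\qquad∎$$

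For $\gamma\ge2m$ and sufficiently small $\varepsilon$, Theorem 6 and Proposition 8 determine the number of traces as $\gamma^{2m-1}/\varepsilon$, up to a factor $O(W\log(2N))$.

**One-Sided Distances** For states of a counter, read the two words at the same random pace. Let $g_p(s,s')$ be the probability of reaching, before stopping, a position where $s$ shows $1$ and $s'$ shows $0$. This function solves a distance equation and satisfies the triangle inequality, but it is not symmetric.

Take two cycles spelling $(0^{m-1}1)^\omega$ and $(1^{m-2}0)^\omega$. They have $n=2m-1$ states in total, and the first such position is $m(m-1)$. Thus $g_q/g_p$ tends to $\gamma^{m(m-1)}$ as $\theta\to0$. Without symmetry, the exponent can be about $n^2/4$.

## 6. Conclusion and Future Work

We have determined the largest possible effect of the stopping probability on the bisimilarity distance of a $CTMC_L$. Each of the $n-\ell$ edges of a spanning forest contributes one factor of the odds ratio $\gamma$. The same construction bounds the relative error of value iteration and the loss incurred by learning from short traces.

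Two questions remain open. We do not know whether $\gamma+1$ can be replaced by $\gamma$ in the Hellinger bound. Also, Aldous and Shepp [1] showed that the absorption time of a chain with $k$ transient states has squared coefficient of variation at least $1/k$. It is natural to ask for a bound of order $1/n$ for the first disagreement between two states of an $n$-state automaton whose input letters arrive as Poisson processes. Theorem 3 controls the Laplace transform of that time, but we have not derived a variance bound from it.

## References

[1] D. Aldous and L. Shepp. The least variable phase type distribution is Erlang. *Stochastic Models*, 3(3), 1987.

[2] G. Bacci, G. Bacci, K. G. Larsen, and R. Mardare. On-the-fly computation of bisimilarity distances. *Logical Methods in Computer Science*, 13(2), 2017.

[3] G. Bacci, G. Bacci, K. G. Larsen, R. Mardare, Q. Tang, and F. van Breugel. Computing probabilistic bisimilarity distances for probabilistic automata. *Logical Methods in Computer Science*, 17(1), 2021.

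[4] Y. Baraud and L. Birgé. Rho-estimators revisited: general theory and applications. *Annals of Statistics*, 46(6B), 2018.

[5] D. Chen, F. van Breugel, and J. Worrell. On the complexity of computing probabilistic bisimilarity. In *FoSSaCS*, 2012.

[6] M. J. Colbrook and G. Stepaniants. Numerical linear algebra, explained: twenty problem resolutions. arXiv:2611.40370, 2026.

[7] J. Desharnais, V. Gupta, R. Jagadeesan, and P. Panangaden. Metrics for labelled Markov processes. *Theoretical Computer Science*, 318(3), 2004.

[8] S. Z. Fatmi, S. Kiefer, D. Parker, and F. van Breugel. On the continuity of the probabilistic bisimilarity distance. arXiv:2606.27209, 2026.

[9] N. Ferns, P. Panangaden, and D. Precup. Metrics for finite Markov decision processes. In *UAI*, 2004.

[10] N. J. Fine and H. S. Wilf. Uniqueness theorems for periodic functions. *Proceedings of the American Mathematical Society*, 16, 1965.

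[11] J. E. Hopcroft and R. M. Karp. A linear algorithm for testing equivalence of finite automata. Technical report, Cornell University, 1971.

[12] H. Mao, Y. Chen, M. Jaeger, T. D. Nielsen, K. G. Larsen, and B. Nielsen. Learning deterministic probabilistic automata from a model checking perspective. *Machine Learning*, 105(2), 2016.

[13] E. F. Moore. Gedanken-experiments on sequential machines. In *Automata Studies*. Princeton University Press, 1956.

[14] C. A. O'Cinneide. Phase-type distributions: open problems and a few properties. *Stochastic Models*, 15(4), 1999.

[15] A. Paz. *Introduction to Probabilistic Automata*. Academic Press, 1971.

[16] K. Sen, M. Viswanathan, and G. Agha. Learning continuous time Markov chains from sample executions. In *QEST*, 2004.

[17] F. van Breugel and J. Worrell. A behavioural pseudometric for probabilistic transition systems. *Theoretical Computer Science*, 331(1), 2005.

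[18] P. Wieczyński. Stable reconstruction of finite-state ε-machines from block distributions. arXiv:2612.33578, 2026.

[19] R. Yao. A proof of the steepest increase conjecture of a phase-type density. *Stochastic Models*, 18(1), 2002.
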